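\documentclass{ifacconf}
\usepackage{natbib,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent\textit{Proof.} }{\hfill$\square$\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\ty}{ty}

\begin{document}
\begin{frontmatter}

\title{Optimal Switching Can Make Robust Controllable Sets Converge Subgeometrically on a Whole Interval of Disturbance Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how fast the robust controllable sets to a contractive set converge to its domain of attraction, for uncertain nonlinear switched systems in discrete time. The system has $n$ states, $p$ uncertain parameters in a polytope, $C^{1,1}$ modes with invertible state Jacobian, and an additive disturbance in a Euclidean ball of radius $\eps$. If $n+p\le3$ and the switching law is prescribed, with piecewise smooth switching surfaces, convergence is geometric for almost every $\eps$. If the mode is a decision variable and $n\le3$, it is geometric at almost every $\eps$ at which a transversality condition holds. Our main result is that this condition cannot be dropped. For any $\omega(k)\to\infty$, we construct a planar system with two $C^\infty$ modes and one uncertain parameter whose error after $k$ steps is at least $k^{-\omega(k)}$, for all large $k$ and for \emph{every} $\eps$ in an interval.
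\end{abstract}

\end{frontmatter}

\section{Introduction}
A switched system evolves according to one of finitely many modes, selected by a switching law \citep{liberzon}. In applications such as the scheduling of drug therapies, the mode is a decision variable \citep{hernandez}. One then wants to know from which initial states a target can be reached despite the uncertainty.

Set-theoretic methods answer this question by iterating the robust one-step controllable set \citep{bertsekas,blanchini}. For linear switched systems without uncertainty, such an iteration characterises stabilisability \citep{fiacchini}. For uncertain nonlinear switched systems, \citet{anderson} showed that a robust control contractive set is attractive, and built a switching law from its $k$-step controllable sets. They approximate the union of these sets by stopping at a large $k$, which is $1500$ in their planar model of antimicrobial resistance. This raises the question of how much is lost by stopping.

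For linear systems with convex constraints, the loss decays geometrically under an interior condition. This was shown by \citet{cwikel} without disturbances and by \citet{liuozay} with disturbances, using convexity. For nonlinear systems there are exact characterisations of the domain of attraction \citep{serry} and algorithms that are complete up to a robustness margin \citep{liliu}. For a single map with bounded noise, invariant sets can jump as a parameter varies \citep{lamb}, and they persist when normal hyperbolicity is assumed \citep{kourliouros}. Convergence is slow at a saddle-node bifurcation, so a geometric rate cannot hold at all disturbance levels. One may still expect it at almost all of them.

Here we show that, in low dimension, this expectation is correct for prescribed switching laws and false for optimal switching. We consider $C^{1,1}$ modes with invertible state Jacobian, $n$ states, $p$ uncertain parameters, and additive disturbances in a Euclidean ball.
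\begin{itemize}
\item For $n\le3$, convergence is geometric at almost every level at which the limit set is transversal (Theorem~\ref{th:transversal}).
\item For a prescribed piecewise smooth law and $n+p\le3$, transversality holds at almost every level. At almost every level, moreover, each attractive invariant set is an intersection of contractive sets (Theorem~\ref{th:prescribed}). This is a converse to the result of \citet{anderson} for such laws.
\item For optimal switching between two $C^\infty$ modes, with $n=2$ and $p=1$, convergence can be slower than any given superpolynomial rate at every level of an interval (Theorem~\ref{th:slow}).
\end{itemize}
The last statement is the main result. In that example, each mode and each prescribed law gives geometric convergence at almost every level. The slowness is created by optimising the mode.

The proofs borrow several ideas. The positive results use a crossing inequality in the spirit of \citet{mather} and a density argument like that of \citet{bates} for Sard's theorem; \citet{fathi} prove related low-dimensional results in weak KAM theory. The example is a dynamical counterpart of the function of \citet{whitney}. It combines repeated folding, as in \citet{telgarsky}, with a hierarchy in which each level simulates the previous one, as in \citet{gacs}.

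\subsection{Notation}
We write $\B$ for the closed Euclidean unit ball and set $\dist(x,\emptyset)=\infty$. A map is $C^{1,1}$ if its derivative is locally Lipschitz. \emph{Null} means of Lebesgue measure zero. The constants $C,c>0$ may change from line to line.

\section{Model Class and Preliminaries}
We consider the system
\begin{equation}\label{eq:sys}
x(k+1)=f_{\sigma(k)}(x(k),\theta(k))+w(k),
\end{equation}
with $x(k)\in\X\subset\R^n$, $\theta(k)\in\Theta\subset\R^p$ and $w(k)\in\eps\B$. The number $\eps\in(0,\bar\eps)$ is the \emph{disturbance level}. The following assumptions hold throughout.
\begin{itemize}
\item $\Theta$ is a compact convex polytope; $p=0$ is allowed.
\item $\X$ is a finite union of \emph{cells} $R_i=\chi_i(P_i)$, where $P_i$ is an $n$-dimensional compact convex polytope and $\chi_i$ is a $C^{1,1}$ diffeomorphism defined near $P_i$.
\item Each cell has a finite nonempty set $J_i$ of available modes. For $\sigma\in J_i$, the map $f_\sigma$ is $C^{1,1}$ near $R_i\times\Theta$, $D_xf_\sigma$ is invertible, and $f_\sigma(R_i\times\Theta)+\bar\eps\B\subseteq\X$.
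\end{itemize}
At each step the environment picks a cell $R_i$ containing the state, the controller picks $\sigma\in J_i$, and the environment picks $\theta$ and $w$.

\begin{definition}\textbf{(Prescribed and optimal switching.)}
Switching is \emph{prescribed} if every $J_i$ is a singleton. It is \emph{optimal} if all modes are available in every cell.
\end{definition}
Prescribed switching covers state feedback with piecewise smooth switching surfaces. With coinciding cells it covers arbitrary switching, and with disjoint translated copies of $\X$ it covers periodic schedules. Optimal switching is the setting of \citet{anderson}, whose recursive definition of controllable sets we adopt.

\begin{definition}\textbf{(Robust controllable sets.)}
For $S\subseteq\X$, $\C(S)$ is the set of $x\in\X$ such that, for every cell $R_i\ni x$, some $\sigma\in J_i$ satisfies $f_\sigma(x,\Theta)+\eps\B\subseteq S$. We write $\C^k$ for the $k$-th iterate and $\C_\infty(S)=\bigcup_k\C^k(S)$.
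\end{definition}

\begin{definition}\textbf{(RCIS and RCCS.)}
A nonempty compact set $\Omega\subseteq\X$ is a \emph{robust control invariant set} (RCIS) if $\Omega\subseteq\C(\Omega)$. It is a \emph{robust control contractive set} (RCCS) if $\Omega\subseteq\C(\inte\Omega)$.
\end{definition}

For a RCCS, the sets $\C^k(\Omega)$ increase to $\C_\infty(\Omega)$, which we call its domain of attraction.

\begin{definition}\textbf{(Approximation error.)}
For a RCCS $\Omega$,
\[
\err_k=\sup_{x\in\X\setminus\C^k(\Omega)}\dist\big(x,\X\setminus\C_\infty(\Omega)\big),
\]
with $\sup\emptyset=0$. Convergence is \emph{geometric} if $\err_k\le C\lambda^k$ for some $\lambda<1$ and all large $k$.
\end{definition}
Thus $\err_k$ measures how deep inside the domain of attraction a state can lie and still need more than $k$ steps.

\section{Geometric Convergence at Almost Every Level}
We first study an operator that covers both forward and backward propagation. Let $Z$ be a finite disjoint union of compact convex polytopes. On each of them we are given $C^{1,1}$ maps into $\R^n$: an \emph{output} $g_0$ and \emph{inputs} $g_1,\dots,g_s$, with $s\ge1$. Fix a compact set $S\subseteq Z$. For compact $Y\subset\R^n$, let
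\begin{align*}
Z_\eps(Y)&=\{z\in S:\dist(g_j(z),Y)\le\eps,\ 1\le j\le s\},\\
T_\eps(Y)&=g_0(Z_\eps(Y)),\qquad Y_\eps=\textstyle\bigcap_kT_\eps^k(g_0(S)).
\end{align*}
The operator $T_\eps(Y)$ is monotone and upper semicontinuous in $(\eps,Y)$. Hence $Y_\eps$ is compact, increases with $\eps$, and satisfies $T_\eps(Y_\eps)=Y_\eps$.

A \emph{configuration} is a point $z\in Z_\eps(Y_\eps)$ together with points $y_j\in Y_\eps$ nearest to $g_j(z)$. The index $j$ is \emph{active} if $|g_j(z)-y_j|=\eps$, and then we set $e_j=(g_j(z)-y_j)/\eps$. We denote by $E(z)$ the direction space of the smallest face containing $z$. A \emph{contact} is a pair $(y,e)$ with $y\in Y_\eps$, $|e|=1$ and $\dist(y+\eps e,Y_\eps)=\eps$. Configurations and contacts form compact sets.

\begin{definition}\textbf{(Isolated, transversal and critical levels.)}
A level $\eps$ is \emph{isolated} if $Z_\eps(Y_\eps)$ lies in the interior of $S$ in $Z$. It is \emph{transversal} if, for every configuration, the functionals $\xi\mapsto e_j\cdot Dg_j(z)\xi$, with $j$ active, are linearly independent on $E(z)$. It is \emph{critical} if there are a contact $(y,e)$ and a constant $C$ such that, for each $\tau\in(0,1/C]$, some $y^\tau\in Y_{\eps+C\tau^2}$ satisfies
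\[
|y^\tau-y|\le C\tau,\qquad e\cdot(y^\tau-y)\ge\tau .
\]
\end{definition}

\begin{proposition}\label{pr:dichotomy}
Let $\eps$ be isolated, transversal and not critical, with $Y_\eps\ne\emptyset$. Then there are $C$ and $\lambda<1$ such that
\begin{equation}\label{eq:geo}
T^k_{\eps+\eta}(Y_\eps+t\B)\subseteq Y_\eps+C(\lambda^kt+\eta)\B
\end{equation}
for all $k$ and all sufficiently small $t,\eta\ge0$.
\end{proposition}

\begin{proof}
\emph{Step 1: linearisation.} There is $C_0$ with the following property. For every configuration and all numbers $t_j$, $j$ active, with $|t_j|\le t$, some $\xi\in E(z)$ satisfies
\begin{equation}\label{eq:solve}
|\xi|\le C_0t,\qquad e_j\cdot Dg_j(z)\xi=t_j\quad(j\text{ active}).
\end{equation}
If $t$ is small, uniformly in the configuration, then also $z+\xi\in S$ and $|g_j(z+\xi)-y_j|\le\eps+C_0t^2$ for inactive $j$.

By compactness it suffices to check this near a fixed configuration, with base point $\bar z$. Take $\xi\in E(\bar z)\subseteq E(z)$. By transversality we can prescribe the first-order change of $|g_j(\cdot)-y_j|$ for every index active at $\bar z$. We prescribe zero for those that are inactive at $z$. The remaining constraints have uniform slack.

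Let $\gamma=(y,e)$ be a contact, and take a configuration with $g_0(z)=y$. Consider the points near $z$, on its face, that satisfy $|g_j(\cdot)-y_j|\le\eps$ for active $j$. By isolation they belong to $Z_\eps(Y_\eps)$, so $z$ minimises $|y+\eps e-g_0(\cdot)|$ among them. The Karush--Kuhn--Tucker theorem gives unique $\lambda_j\ge0$ with
\begin{equation}\label{eq:kkt}
e\cdot Dg_0(z)=\textstyle\sum_{j\text{ active}}\lambda_j\,e_j\cdot Dg_j(z)\quad\text{on }E(z).
\end{equation}
By \eqref{eq:solve}, $\sum\lambda_j$ is uniformly bounded. Each $\gamma_j=(y_j,e_j)$ is again a contact. For a bounded function $u\ge0$ on contacts, define
\[
(\mathcal Lu)(\gamma)=\sup\textstyle\sum_j\lambda_ju(\gamma_j),
\]
with the supremum over configurations having $g_0(z)=y$. Let $u_0=0$, $u_{k+1}=\mathcal L(1+u_k)$ and $M_k=\sup u_k$. The sequence $u_k$ is nondecreasing.

\emph{Step 2: $M_k$ is bounded.} Suppose not. Fix a small $\tau$, take $K$ with $M_K\ge1/\tau$, and put $a=\tau/M_K\le\tau^2$. We claim that, for $k\le K$ and every contact $\gamma=(y,e)$, some $y'\in Y_{\eps+C_3\tau^2}$ satisfies
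\[
|y'-y|\le C_1\tau,\qquad e\cdot(y'-y)\ge au_k(\gamma)-C_2\tau^2,
\]
with constants independent of $k$, $K$ and $\tau$.

For $k=0$ take $y'=y$. To pass from $k$ to $k+1$, choose a configuration that attains $u_{k+1}(\gamma)$ within $1$. Solve \eqref{eq:solve} with $t_j=a(1+u_k(\gamma_j))\le2\tau$, and set $y'=g_0(z+\xi)$. By \eqref{eq:kkt}, the two inequalities hold with $C_1,C_2$ depending only on $C_0$ and $g_0$. For active $j$, let $y_j'$ be given by the claim for $\gamma_j$. Then
\begin{align*}
|g_j(z+\xi)-y_j'|&\le\eps+t_j-e_j\cdot(y_j'-y_j)+C\tau^2\\
&\le\eps+a+(C_2+C)\tau^2,
\end{align*}
where $C$ depends only on $C_0$, $C_1$, $\eps$ and $g_j$. Inactive indices are covered by Step~1. Hence $y'\in Y_{\eps+C_3\tau^2}$ for a suitable $C_3$, which proves the claim.

Choose contacts $\gamma_K$ with $u_K(\gamma_K)\ge M_K/2$, and let $(y,e)$ be a limit point as $K\to\infty$. For every small $\tau$ we obtain $y'\in Y_{\eps+C_3\tau^2}$ with $|y'-y|\le C_1\tau$ and $e\cdot(y'-y)\ge\tau/3$. So $\eps$ is critical, a contradiction.

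\emph{Step 3: contraction.} Let $u=\lim u_k$, $M=\sup u$ and $\rho=M/(M+1)$. Then $\mathcal L(1+u)\le u\le\rho(1+u)$. Fix $a>0$ and define $v_0=1$, $v_{k+1}=\mathcal L(a+v_k)$. By induction,
\[
v_k\le\rho^k(1+u)+au .
\]
Put $Y^k_t=T^k_{\eps+at}(Y_\eps+t\B)$. As $t\to0$, these sets accumulate only on $Y_\eps$. We claim the following. If $t\to0$ along a sequence, $y'\in Y_t^k$ tends to $y$, and $\gamma=(y,e)$ is a contact, then along a subsequence there are $\tilde y\in Y_\eps$ with
\[
|y'-\tilde y|=O(t),\qquad e\cdot(y'-\tilde y)\le tv_k(\gamma)+o(t).
\]
This is clear for $k=0$. Let $y'=g_0(z')\in Y_t^{k+1}$, with $|g_j(z')-y_j'|\le\eps+at$ and $y_j'\in Y_t^k$. Along a subsequence, $z'\to z\in Z_\eps(Y_\eps)$ and $y_j'\to y_j\in Y_\eps$. Call $j$ active if $\dist(g_j(z),Y_\eps)=\eps$. In that case $y_j$ is a nearest point, and the claim for $\gamma_j$ gives $\tilde y_j$. For bounded $\xi\in E(z)$,
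\begin{multline*}
|g_j(z'+t\xi)-\tilde y_j|\\ \le\eps+t\big(a+v_k(\gamma_j)+e_j\cdot Dg_j(z)\xi\big)+o(t).
\end{multline*}
Solve \eqref{eq:solve} with $t_j=-a-v_k(\gamma_j)-o(1)$, where the last term is positive and tends to zero slowly enough. Then $z'+t\xi\in Z_\eps(Y_\eps)$. By \eqref{eq:kkt}, $\tilde y=g_0(z'+t\xi)$ proves the claim.

The construction of $\tilde y$ did not use $e$. It therefore also gives
\[
\limsup_{t\to0}\ \sup_{y'\in Y_t^{k+1}}\frac{\dist(y',Y_\eps)}{t}\le C(a+\sup v_k),
\]
with $C$ independent of $a$ and $k$. Choose $a$ small and $k_0$ large. For all small $t$ we get $Y_t^{k_0}\subseteq Y_\eps+\frac t2\B$, and $Y^k_t\subseteq Y_\eps+Ct\B$ for $k\le k_0$. Iterating with $\max\{2^{-l}t,\eta/a\}$ in place of $t$ gives \eqref{eq:geo}.
\end{proof}

\subsection{Size of the exceptional sets}
We use the following covering criterion twice.

\begin{proposition}\label{pr:cover}
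Let $\Sigma\subset\R^d$ be compact and $v\colon\Sigma\to\R$. Suppose that, for each small $r$, $\Sigma$ is covered by ellipsoids $\mathcal E=m+A\B$ with $m\in\Sigma$, such that:
\begin{itemize}
\item their overlap is bounded independently of $r$, their volumes are at least $cr^2$, and their diameters tend to zero uniformly with $r$;
\item $|v(x)-v(x')|\le Cr^2|A^{-1}(x-x')|^2$ on $\Sigma\cap\mathcal E$.
\end{itemize}
Then $v(\Sigma)$ is null.
\end{proposition}

\begin{proof}
There are $O(r^{-2})$ ellipsoids, and $v$ oscillates by $O(r^2)$ on each. Fix $\eta>0$, and call $\mathcal E$ full if $A^{-1}(\Sigma\cap\mathcal E-m)$ is $\eta$-dense in $\B$. Any two points of this dense set are joined within it by $O(1/\eta)$ steps of length at most $3\eta$. So $v$ oscillates by at most $C\eta r^2$ on a full ellipsoid.

Every other ellipsoid has volume at least $c\eta^dr^2$ outside $\Sigma$. The volume of $(\Sigma+\delta\B)\setminus\Sigma$ tends to zero with $\delta$, so there are only $o(r^{-2})$ such ellipsoids. Hence $v(\Sigma)$ has outer measure at most $C\eta+o(1)$.
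\end{proof}

\begin{proposition}\label{pr:critical}
If $n\le3$, the set of critical levels is null.
\end{proposition}

\begin{proof}
It suffices to consider levels with the same constant $C$ in a short interval bounded away from zero. For each, choose a contact as in the definition and let $m=y+\eps e/2$.

Take two such levels $\eps<\eps'$. Put $\tau=((\eps'-\eps)/C)^{1/2}$, $\zeta=y^\tau-y$, $\Delta=m'-m$ and $P=(\eps e+\eps'e')/2$. Since $y^\tau\in Y_{\eps'}$ and $(y',e')$ is a contact at level $\eps'$,
\[
\eps'\le|y'+\eps'e'-y^\tau|=|P+\Delta-\zeta| .
\]
We have $|P|^2\le\eps'^2-\eps\eps'|e-e'|^2/4$ and $2P=(\eps+\eps')e+\eps'(e'-e)$. Squaring therefore gives
\begin{multline*}
\tfrac14\eps\eps'|e-e'|^2+(\eps+\eps')\tau\\
\le(\eps+\eps')\,e\cdot\Delta+\eps'|e-e'||\Delta-\zeta|+|\Delta-\zeta|^2 .
\end{multline*}
Since $|\zeta|\le C\tau$ and $\tau$ is small, Young's inequality yields
\begin{equation}\label{eq:cross}
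|e-e'|^2+|\eps-\eps'|^{1/2}\le C\big(|e\cdot\Delta|+|\Delta|^2\big).
\end{equation}
The same holds with $e'$ on the right, because $|e\cdot\Delta|\le|e'\cdot\Delta|+|e-e'||\Delta|$. Thus $e$ and $\eps$ are uniformly continuous functions of $m$. They extend to the closure $\Sigma$ of the set of points $m$, and \eqref{eq:cross} persists.

Let $\mathcal E(m,r)=m+A\B$ have semi-axis $r$ along $e(m)$ and semi-axes $r^{1/2}$ orthogonal to it. Its volume is $cr^{(n+1)/2}\ge cr^2$.

If $\mathcal E(m,r)$ meets $\mathcal E(m',r)$, then $|\Delta|\le2r^{1/2}$ and $|e\cdot\Delta|\le2r+|e-e'|r^{1/2}$. By \eqref{eq:cross}, $|e-e'|\le Cr^{1/2}$. Hence $\mathcal E(m',r)\subseteq\mathcal E(m,Kr)$ for a fixed $K$. Take a maximal disjoint family $\mathcal E(m_i,r/K)$. The sets $\mathcal E(m_i,r)$ then cover $\Sigma$, and comparing volumes shows that their overlap is bounded.

Finally, let $m',m''\in\Sigma\cap\mathcal E(m,r)$ and write $m''-m'=A\xi$, with $|\xi|\le2$. Since $|e(m')-e(m)|\le Cr^{1/2}$, we have $|e(m')\cdot A\xi|+|A\xi|^2\le Cr|\xi|$. By \eqref{eq:cross}, $|\eps(m')-\eps(m'')|\le Cr^2|\xi|^2$. Proposition~\ref{pr:cover} applies.
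\end{proof}

\begin{proposition}\label{pr:faces}
Suppose each polytope has one input, and $Dg_1$ has rank $n$ along every face of dimension greater than two. Then the set of non-transversal levels is null.
\end{proposition}

\begin{proof}
At such a level there is an active configuration on a face $F$, with $\dim F\le2$, such that $e_1\cdot Dg_1(z)$ vanishes on $E(z)$. Fix $F$, restrict to levels bounded away from zero, and choose one configuration for each level. If $\eps<\eps'$ are two such levels, then $y_1\in Y_{\eps'}$, so
\[
\eps'=\dist(g_1(z'),Y_{\eps'})\le|g_1(z')-y_1|\le\eps+C|z'-z|^2 .
\]
Thus the level is a function of $z$, and it extends to the closure with the same bound. Apply Proposition~\ref{pr:cover} in the affine hull of $F$, with balls of radius $r$. If $F$ is a vertex, there is at most one level.
\end{proof}

\subsection{Application to switched systems}
Let $Q\subset\R^n$ be a finite union of closed cubes with rational vertices. There are countably many choices of $Q$. We associate two models with \eqref{eq:sys}, writing $x=\chi_i(\zeta)$ for $\zeta\in P_i$. In both, $S=\{z:x\in Q\}$.

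The \emph{backward model} has polytopes $P_i\times\Theta^{J_i}$, output $x$, and inputs $f_\sigma(x,\theta_\sigma)$ for $\sigma\in J_i$. For prescribed switching, the \emph{forward model} has polytopes $P_i\times\Theta$, output $f_\sigma(x,\theta)$, and the single input $x$.

Let $\Omega$ be a RCCS at level $\eps$. By compactness, $\Omega\subseteq\C(\Omega^-)$ for some compact $\Omega^-\subset\inte\Omega$. Choose $Q$ disjoint from $\Omega^-$ and containing the closure of $\X\setminus\Omega$ in its interior. Put $Y^0=Q\cap\X$. For compact $Y\subseteq Y^0$, the backward model satisfies
\[
T_\eps(Y)=\X\setminus\C(\X\setminus Y)\subseteq\X\setminus\Omega\subseteq\inte Q .
\]
Since $\X\setminus Y^0\subseteq\Omega\subseteq\C(\X\setminus Y^0)$, it follows that
\begin{equation}\label{eq:sandwich}
T_\eps^{k+1}(Y^0)\subseteq\X\setminus\C^k(\Omega)\subseteq T_\eps^k(Y^0).
\end{equation}
Hence $Y_\eps=\X\setminus\C_\infty(\Omega)$, the level is isolated, and the configurations do not depend on $Q$. We call $\Omega$ \emph{transversal} if the level is transversal for this model.

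\begin{remark}
Take two modes, $p=0$, and a configuration whose state $x$ is interior to its cell. Transversality fails there exactly when both modes are active and the vectors $Df_\sigma(x)^\top e_\sigma$ are parallel. Geometrically, the boundaries of the two one-mode controllable sets to $\C_\infty(\Omega)$ are tangent at $x$.
\end{remark}

\begin{theorem}\label{th:transversal}
Let $n\le3$. For all $\eps$ outside a null set, convergence is geometric for every transversal RCCS.
\end{theorem}

\begin{proof}
Discard the critical levels of the backward model for all $Q$, using Proposition~\ref{pr:critical}. The compact sets $T_\eps^k(Y^0)$ decrease to $Y_\eps$. If $Y_\eps$ is empty, they are eventually empty. Otherwise they eventually lie in $Y_\eps+t\B$, for any $t>0$. Now apply \eqref{eq:geo} and \eqref{eq:sandwich}.
\end{proof}

For prescribed switching, a RCIS is \emph{attractive} if all trajectories from some neighbourhood of it in $\X$ converge to it. Neither stability nor uniformity is required.

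\begin{theorem}\label{th:prescribed}
Let switching be prescribed and $n+p\le3$. For all $\eps$ outside a null set, the following hold.

\textbf{(i)} Convergence is geometric for every RCCS.

\textbf{(ii)} Every attractive RCIS $\Omega$ is an intersection of RCCSs. It contains a RCIS $A$ to which the trajectories from $\Omega$ converge uniformly. There are $C$ and $\lambda<1$ such that trajectories with $|w(k)|\le\eps+\eta$ satisfy
\begin{equation}\label{eq:iss}
\dist(x(k),A)\le C\big(\lambda^k\dist(x(0),A)+\eta\big)
\end{equation}
whenever $\dist(x(0),A)$ and $\eta\ge0$ are small.
\end{theorem}

\begin{proof}
In both models, a face of dimension greater than $n-1+p$ has $P_i$ as its first factor, and there the input has rank $n$. So Propositions~\ref{pr:critical} and~\ref{pr:faces} allow us to discard all critical and non-transversal levels, for all $Q$. This proves (i).

For (ii) we use the forward model. Discard also the levels at which $Y_\eps$ is not the closure of $\bigcup_{\eps'<\eps}Y_{\eps'}$. They are countable, since each is the first level at which $Y_\eps$ meets some rational open ball. Choose $Q$ such that $\Omega\subset\inte Q$ and all trajectories from $Q\cap\X$ converge to $\Omega$.

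Let $\eps'<\eps$. A point of $Y_{\eps'}$ equals $g_0(z_0)$ for a sequence $z_0,z_{-1},\dots$ in $S$ with $|g_1(z_{-k})-g_0(z_{-k-1})|\le\eps'$. Two of the states $g_1(z_{-k})$ are within $\eps-\eps'$ of each other. The segment between them therefore closes into a periodic trajectory at level $\eps$. This trajectory converges to $\Omega$, so it lies in $\Omega$. By invariance, $g_1(z_0)\in\Omega$ and $g_0(z_0)+\eps\B\subseteq\Omega$.

Passing to the closure gives $A:=Y_\eps+\eps\B\subseteq\Omega$. Hence the level is isolated and $A$ is invariant. Trajectories from $\Omega$ converge uniformly to $A$, because $T_\eps^k(g_0(S))$ decreases to $Y_\eps$; in particular $A\ne\emptyset$.

If $\dist(x(0),A)\le t$, then $f_{\sigma(k)}(x(k),\theta(k))$ belongs to $T_{\eps+\eta}^{k+1}(Y_\eps+t\B)$ as long as the trajectory stays in $Q$. For small $t$ and $\eta$, \eqref{eq:geo} keeps it in $Q$ and gives \eqref{eq:iss}.

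Let $\mathcal R_\eta\supseteq\Omega$ be the set reachable from $\Omega$ at level $\eps+\eta$, and let $\Omega_\eta=\bigcap_{\eta'>\eta}\mathcal R_{\eta'}$. The closure of $\mathcal R_{\eta'}$ lies in $\mathcal R_{\eta''}$ for $\eta''>\eta'$, so $\Omega_\eta$ is compact. It is invariant at level $\eps+\eta$, hence a RCCS at level $\eps$. Upper semicontinuity over a fixed long horizon, followed by \eqref{eq:iss}, shows that $\Omega_\eta$ decreases to $\Omega$ as $\eta\downarrow0$.
\end{proof}

\section{Nonlinear Case Study: Persistent Slow Convergence}
We now construct a planar system whose optimal iteration is slow on an interval of levels. The boundary of its domain of attraction will be encoded by a height function on a Cantor set.

Write $\eps=1-t$. One backward step applies one of two affine \emph{gates}, $v\mapsto\mu_rv+t$ with $r\in\{0,1\}$. The controller can take maxima and the environment can take minima. From these operations we build two new gates. On a periodic family of short $t$-intervals they have the same slopes as the old ones, but they take many more steps. We repeat this at infinitely many scales, with enough shifted copies to cover every $t$.

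\subsection{A game on sequences}
Set
\begin{gather*}
\mu_0=\tfrac12,\qquad\mu_1=2^{1/9},\\
\bar\mu=\tfrac12(\mu_0+\mu_1)\in(0.79,0.8),\qquad\alpha=\tfrac12(\mu_1-\mu_0)<0.3 .
\end{gather*}
For $m\ge1$, let $r_m=0$ if $m\equiv1\pmod{10}$ and $r_m=1$ otherwise. The products $\Pi_m=\mu_{r_1}\cdots\mu_{r_m}$ lie in $[\frac12,1]$, and equal $1$ when $10$ divides $m$.

Let $N_j$, $j\ge1$, be positive multiples of $10$ with $N_{j+1}-N_j\in\{0,10\}$. Let $h_0>0$ and $W_0=L_0=1$, and define
\begin{gather*}
H_j=h_{j-1}/100,\quad h_j=2^{1-N_j}H_j,\quad Q_j=10^5N_{j+1},\\
L_j=(N_j+1)L_{j-1},\quad W_j=W_{j-1}\Big(1+\sum_{m=1}^{N_j}\Pi_m^{-1}\Big).
\end{gather*}

\begin{definition}\textbf{(Digits.)}
The set $D_j$ of digits of order $j$ consists of a symbol $*$ and the triples $(c,m,r)$, with \emph{phase} $c\in\{0,\dots,Q_j-1\}$, \emph{counter} $m\in\{0,\dots,N_j\}$ and \emph{rail} $r\in\{0,1\}$. A triple with $m=0$ is \emph{final}. The \emph{types} are $\ty(*)=0$, $\ty(c,0,r)=r$, and $\ty(c,m,r)=r_m$ for $m\ge1$.
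\end{definition}

For $\sigma\in\{0,1\}$, a non-final digit has these \emph{$\sigma$-successors}:
\begin{itemize}
\item $(c,m,1)$ with $m\ge2$ has only $(c,m-1,\sigma)$;
\item $(c,m,0)$ with $m\ge2$ has $(c,m-1,0)$ and $(c,m-1,1)$;
\item $(c,1,r)$ has only $(c,0,r)$ if $\sigma=0$, and only $*$ if $\sigma=1$;
\item $*$ has only $*$.
\end{itemize}
With $\varphi_c=4h_jc/Q_j$, the \emph{offsets} of order $j$ are
\begin{gather*}
o_j(*)=-H_j/4,\qquad o_j(c,1,r)=0,\\
o_j(c,0,r)=-(2r-1)\alpha(\varphi_c+h_j),\\
o_j(c,m,r)=-(2r-1)\alpha\Pi_m2^{1-m}H_j\quad(m\ge2).
\end{gather*}
Since $|o_j|\le H_j/4$, we have
\begin{equation}\label{eq:offsets}
\textstyle\sum_{i>j}\max|o_i|\le h_j/200 .
\end{equation}

Let $\D=\prod_jD_j$, with the product topology. For $a\in\D$, let $\nu=\nu(a)$ be the order of its first non-final digit, with $\nu=\infty$ if there is none.

\begin{definition}\textbf{(Rules and costs.)}
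Given $a$ and $\sigma$, a sequence $b\in\D$ obeys \emph{rule $j$} if all of the following hold:
\begin{itemize}
\item if $j>\nu$, then $b_j=a_j$;
\item if $j=\nu$, then $b_j$ is a $\sigma$-successor of $a_j$;
\item if $j<\nu$, then $b_j$ has counter $N_j$ and the phase of $a_j$;
\item if $2\le j\le\nu$, then $b_{j-1}$ is a triple with rail $\ty(b_j)$.
\end{itemize}
The \emph{cost} is $G_\sigma(a,b)=\sum_{j\ge1}G_{\sigma,j}(a,b)$, where
\[
G_{\sigma,j}=o_j(b_j)\mathbf 1_{\{j\le\nu\}}+2^{j+3}h_{j-1}\mathbf 1_{\{\text{rule $j$ fails}\}} .
\]
\end{definition}
The rules describe a counter that runs down with carries. The term $G_{\sigma,j}$ depends only on the first $j$ digits of $a$ and $b$, and not on $t$.

Let $t_0=H_1/(100W_1)$ and fix $t\in[0,t_0]$. With $\mu(b)=\mu_{\ty(b_1)}$, define
\begin{gather*}
(\mathcal TV)(a)=\max_\sigma\inf_{b\in\D}\big[\mu(b)V(b)+t+G_\sigma(a,b)\big],\\
V_0\equiv t-\tfrac32h_0,\quad V_{k+1}=\max\{V_0,\min\{2h_0,\mathcal TV_k\}\}.
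\end{gather*}
The functions $V_k$ are continuous and increase to a limit $V\ge-2h_0$. By compactness of $\D$, the infimum over $b$ commutes with this increasing limit. Hence
\begin{equation}\label{eq:super}
V\ge\min\{2h_0,\mathcal TV\}.
\end{equation}

\subsection{Construction of the gates}
Put $B_0=0$ and $\tau_0=t$. For $j\ge1$, let $y_j$ be a multiple of $4h_j/Q_j$ nearest to $W_j\tau_{j-1}/(1-\bar\mu)$. Set
\[
B_j=B_{j-1}+y_j,\qquad\tau_j=\tau_{j-1}-(1-\bar\mu)y_j/W_j ,
\]
and let $c_j$ be the phase with $y_j\in\varphi_{c_j}+4h_j\mathbb Z$. Then $W_j|\tau_j|\le h_j/(2Q_j)$ and $W_{j+1}\le3N_{j+1}W_j$. It follows that, for all $j\ge1$,
\begin{equation}\label{eq:small}
W_j|\tau_{j-1}|\le H_j/100,\qquad|y_j|\le H_j/16 .
\end{equation}
The intervals $I_j=[B_j-2h_j,B_j+2h_j]$ are nested, and $I_j$ lies within $H_j/8$ of $B_{j-1}$.

A digit of order $j$ is \emph{tuned} if it is $*$ or has phase $c_j$. Let $\D_j$ be the set of sequences whose first $j$ digits are tuned, with $\D_0=\D$.

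Start from the gates $A^0_r(v)=\mu_rv+t$. For tuned $d\in D_j$, define nondecreasing functions on $\R$ by
\begin{gather*}
F^j_d=A^{j-1}_{\ty(d)}\circ\Phi^j_d+o_j(d),\qquad A^j_r=F^j_{(c_j,N_j,r)} .
\end{gather*}
Here $\Phi^j_d$ is the identity if $d$ is final, and $\Phi^j_*$ is the constant
\[
\underline B_j=B_{j-1}+2W_{j-1}\tau_{j-1}-H_j/2 .
\]
For all other $d$, $\Phi^j_d=\max_\sigma\min_{d'}F^j_{d'}$, where $d'$ ranges over the $\sigma$-successors of $d$. Finally, let
\[
\Lambda_j(y)=h_j-\dist(y-h_j,4h_j\mathbb Z).
\]
This triangle wave satisfies $|\Lambda_j|\le h_j$, equals $y$ on $[-h_j,h_j]$, and is nonpositive on $[-2h_j,0]$.

\begin{proposition}\label{pr:gates}
For $j\ge1$, we have $F^j_*\equiv\underline B_j$ and the following.

\textbf{(i)} If $|B_j+y-B_{j-1}|\le0.6H_j$, then
\begin{equation}\label{eq:gate}
A_r^j(B_j+y)\ge B_j+\bar\mu y+W_j\tau_j+(2r-1)\alpha\Lambda_j(y),
\end{equation}
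with equality for $|y|\le2h_j$. In particular,
\begin{equation}\label{eq:affine}
A_r^j(B_j+y)=B_j+\mu_ry+W_j\tau_j\quad\text{for }|y|\le h_j .
\end{equation}

\textbf{(ii)} $A^j_r\ge B_{j-1}-0.53H_j$ on $\R$.

\textbf{(iii)} For tuned $d$, $\Phi_d^j$ maps $I_j$ into $[B_{j-1}-H_j,B_{j-1}+H_j]\subset I_{j-1}$. If $d\ne*$, it is continuous and piecewise affine on $I_j$, with slopes in $[\frac14,2]$.
\end{proposition}

\begin{proof}
Equation \eqref{eq:affine} holds for $j=0$. Assume it for $j-1$, and abbreviate $B=B_{j-1}$, $W=W_{j-1}$, $\tau=\tau_{j-1}$, $H=H_j$, $N=N_j$. It gives $F_*^j\equiv\underline B_j$ directly.

First omit the option $\sigma=1$ at counter $1$, which can only lower the functions. Take an input $B+y$ with $|y|\le0.6H$, and put
\[
\delta_1=y-\varphi_{c_j}-h_j,\qquad\delta_m=|\delta_{m-1}|-2^{1-m}H .
\]
Then $|\delta_m|\le2^{1-m}H$ and $\delta_N=\Lambda_j(y-\varphi_{c_j})$. Since $\mu_r=\bar\mu+(2r-1)\alpha$,
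\[
F^j_{(c_j,0,r)}(B+y)=B+\bar\mu y+W\tau+(2r-1)\alpha\delta_1 .
\]
At counters $m\ge2$, rail $1$ takes the maximum of the two previous values and rail $0$ takes their minimum. By induction on $m\ge1$,
\begin{multline}\label{eq:rails}
F^j_{(c_j,m,r)}(B+y)=B\\+\Pi_m\Big[\bar\mu y+W\tau\Big(1+\sum_{l\le m}\Pi_l^{-1}\Big)+(2r-1)\alpha\delta_m\Big].
\end{multline}
All these values are within $H$ of $B$, so every use of \eqref{eq:affine} is justified. At $m=N$, \eqref{eq:rails} equals
\[
B+\bar\mu y+W_j\tau+(2r-1)\alpha\Lambda_j(y-\varphi_{c_j}).
\]
Replace $y$ by $y_j+y$ and use $\bar\mu y_j+W_j\tau=y_j+W_j\tau_j$. This gives \eqref{eq:gate}.

If $|y|\le H/8$, both values at counter $0$ exceed $B-0.15H>\underline B_j$. The omitted option is then never used, so equality holds. The slopes of $\Phi_d^j$ are $1$ or products $\Pi_m\mu_r$, with $\Pi_0=1$. This proves (i) and (iii).

For (ii), use only the option $\sigma=1$ at counter $1$. Both rails then start from $\underline B_j$. The same computation with $\delta_1=0$ gives $A_r^j\ge\underline B_j+(W_j-W)\tau-\alpha h_j$. Now apply \eqref{eq:small}.
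\end{proof}

For $a\in\D_j$, write $\Psi_a^j=\Phi^1_{a_1}\circ\dots\circ\Phi^j_{a_j}$, with $\Psi^0_a$ the identity. This map is $2^j$-Lipschitz on $I_j$ and sends $I_j$ into $I_0$. Let $s_j(a)=\infty$ if one of $a_1,\dots,a_j$ is $*$. Otherwise let $s_j(a)=\sum_{i\le j}m_iL_{i-1}$, where $m_i$ is the counter of $a_i$.

\begin{proposition}\label{pr:step}
Let $a\in\D_j$ and $v\in I_j$. If $b$ obeys rules $1,\dots,j$, then $b\in\D_j$. For such $b$, put
\[
U_\sigma(b)=\mu(b)\Psi_b^j(v)+t+\textstyle\sum_{i\le j}G_{\sigma,i}(a,b).
\]
\textbf{(i)} If $\nu(a)\le j$, then $\max_\sigma\min_bU_\sigma(b)=\Psi_a^j(v)$. Moreover $s_j(b)=s_j(a)-1$ or $s_j(b)=\infty$.

\textbf{(ii)} If $\nu(a)>j$, then $\Psi^j_a(v)=v$ and $U_\sigma(b)=A_r^j(v)$. Here $r$ is the rail of $b_j$, or $\ty(b_1)$ if $j=0$.
\end{proposition}

\begin{proof}
The case $j=0$ is immediate. Otherwise, let $v_i=\Phi^{i+1}_{b_{i+1}}\circ\dots\circ\Phi^j_{b_j}(v)$ and $l=\min\{\nu,j\}$. By definition, $\mu(b)v_0+t+o_1(b_1)=F^1_{b_1}(v_1)$. For $i<l$, the rules give $F^i_{b_i}=A^i_{\ty(b_{i+1})}$, and hence
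\[
F^i_{b_i}(v_i)+o_{i+1}(b_{i+1})=F^{i+1}_{b_{i+1}}(v_{i+1}).
\]
Thus $U_\sigma(b)=F^l_{b_l}(v_l)$, which proves (ii). If $\nu\le j$, then $v_\nu$ depends only on $a$ and $v$. Optimising over $\sigma$ and $b_\nu$ gives $\Phi^\nu_{a_\nu}(v_\nu)=\Psi_a^j(v)$. The statement on $s_j$ follows from $\sum_{i<\nu}N_iL_{i-1}=L_{\nu-1}-1$.
\end{proof}

Next we show that the limit $V$ reaches the values computed by the gates, although the environment is free to break the rules.

\begin{proposition}\label{pr:lower}
For every $j\ge0$,
\begin{equation}\label{eq:lower}
V(a)\ge\Psi_a^j(B_j-2h_j)\quad\text{for all }a\in\D_j .
\end{equation}
\end{proposition}

\begin{proof}
This holds for $j=0$. Assume it for all orders up to $j$.

\emph{Step 1: breaking a rule does not pay.} Let $a\in\D_j$ and $v\in I_j$. Take $\sigma$ optimal in Proposition~\ref{pr:step}(i) if $\nu\le j$, and arbitrary otherwise. If $b$ breaks one of rules $1,\dots,j+1$, we claim that
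\begin{equation}\label{eq:penalty}
\mu(b)V(b)+t+G_\sigma(a,b)\ge\Psi_a^j(v).
\end{equation}
Let $i+1$ be the first broken rule. Put $v'=\Phi^{i+1}_{a_{i+1}}\circ\dots\circ\Phi_{a_j}^j(v)\in I_i$, so that $\Psi_a^j(v)=\Psi_a^i(v')$. Since $b\in\D_i$, the induction hypothesis gives $V(b)\ge\Psi_b^i(v')-2^{i+2}h_i$.

Apply Proposition~\ref{pr:step} at order $i$, with $v'$ in place of $v$. If $\nu\le i$, then $U_\sigma(b)\ge\Psi_a^i(v')$. If $\nu>i$, then
\[
U_\sigma(b)=A^i_r(v')\ge B_i-3h_i\ge\Psi_a^i(v')-5h_i .
\]
By \eqref{eq:offsets}, the costs of order greater than $i$ sum to at least $2^{i+4}h_i-h_i/200$. This exceeds the total loss $2^{i+3}h_i+5h_i$, and \eqref{eq:penalty} follows.

\emph{Step 2: reduction to one digit.} For $d\in D_{j+1}$, let $w(d)$ be the smaller of $B_j+2h_j$ and
\[
\inf\{V(a):a\in\D_j,\ \nu(a)>j,\ a_{j+1}=d\}.
\]
By the induction hypothesis, $w(d)\in I_j$. We claim that
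\begin{equation}\label{eq:reduce}
V(a)\ge\Psi_a^j(w(a_{j+1}))\quad\text{for all }a\in\D_j .
\end{equation}
If $s_j(a)=\infty$, then $\Psi_a^j$ is constant and this is \eqref{eq:lower}. If $s_j(a)=0$, it holds by the definition of $w$. Otherwise we use induction on $s_j(a)$, and take the optimal $\sigma$ for $v=w(a_{j+1})$ in \eqref{eq:super}. Sequences $b$ that break one of rules $1,\dots,j+1$ are covered by \eqref{eq:penalty}. All others have $b_{j+1}=a_{j+1}$ and nonnegative costs of order greater than $j$. They are covered by the induction and Proposition~\ref{pr:step}(i).

Now take $a\in\D_j$ with $\nu(a)>j$ and $a_{j+1}=d$, and put
\[
\hat w(d')=A^j_{\ty(d')}(w(d'))+o_{j+1}(d').
\]
Combine \eqref{eq:super}, \eqref{eq:reduce}, Proposition~\ref{pr:step}(ii), and \eqref{eq:penalty} with $v=B_j+2h_j$. For non-final $d$ this gives
\begin{equation}\label{eq:nonfinal}
w(d)\ge\min\big\{B_j+2h_j,\ \max_\sigma\min_{d'}\hat w(d')\big\},
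\end{equation}
where $d'$ ranges over the $\sigma$-successors of $d$. For final $d$ of phase $c$, using also \eqref{eq:offsets}, it gives
\begin{equation}\label{eq:final}
w(d)\ge\min\big\{B_j+2h_j,\ \min_r\hat w(c,N_{j+1},r)-\tfrac{h_{j+1}}{200}\big\}.
\end{equation}

\emph{Step 3: the digit $*$.} We show that $w(*)\ge\underline B_{j+1}$. Suppose not, and put $y=w(*)-B_j\in[-2h_j,0)$. By \eqref{eq:nonfinal},
\[
y\ge A^j_0(B_j+y)-B_j-H_{j+1}/4 .
\]
If $y\ge-h_j$, then \eqref{eq:affine} gives $w(*)\ge\underline B_{j+1}$, a contradiction. If $y<-h_j$, we use $A_0^j(B_j+y)\ge B_j+\bar\mu y+W_j\tau_j$. This follows from \eqref{eq:gate} and $\Lambda_j(y)\le0$, and is immediate for $j=0$. It gives $|y|\le5(W_j|\tau_j|+H_{j+1}/4)<h_j$, again a contradiction.

\emph{Step 4: the other tuned digits.} Let
\[
\bar v=\min\{B_{j+1},\,w(c_{j+1},0,0),\,w(c_{j+1},0,1)\}.
\]
For tuned $d$ we have $\Phi_d^{j+1}(\bar v)\le\Phi_d^{j+1}(B_{j+1})\le B_j+2h_j$. Hence Step~3, \eqref{eq:nonfinal} and induction on the counter give $w(d)\ge\Phi_d^{j+1}(\bar v)$.

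If $\bar v<B_{j+1}$, then \eqref{eq:final} yields
\[
\bar v\ge\min_rA_r^{j+1}(\bar v)-h_{j+1}/200 .
\]
By Proposition~\ref{pr:gates}(ii), $\bar v\ge B_j-0.6H_{j+1}$. So \eqref{eq:gate} applies to $y=\bar v-B_{j+1}$, and gives
\[
(1-\bar\mu)y\ge-W_{j+1}|\tau_{j+1}|-\alpha h_{j+1}-\tfrac{h_{j+1}}{200}\ge-0.31h_{j+1}.
\]
In all cases $\bar v\ge B_{j+1}-2h_{j+1}$. Together with \eqref{eq:reduce}, this proves \eqref{eq:lower} at order $j+1$.
\end{proof}

\subsection{Smooth realisation in the plane}
Let $\ell_0=1$ and $\ell_j=\ell_{j-1}/(10|D_j|)$. Start from $[0,1]$. Inside each interval of order $j-1$, place one interval of length $\ell_j$ for each digit of $D_j$, with gaps of length $9\ell_j$. This identifies $a\in\D$ with a point $x_a$ of a Cantor set. For $x\in\R$, let $\pi x\in\D$ correspond to a nearest point of this set. If $x$ is within $2\ell_j$ of an interval of order $j$, then the first $j$ digits of $\pi x$ are those of that interval.

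Put $K_j=2^{j+4}h_{j-1}$, so that $|G_{\sigma,j}|+2h_{j-1}\le K_j$. Since $|D_{j+1}|\le CN_j^2$, consecutive terms of the series
\begin{equation}\label{eq:series}
\textstyle\sum_j2^jK_j\ell_j^{-\rho}
\end{equation}
have ratio at most $C_\rho2^{-N_j}N_j^{2\rho}$. So it converges for every $\rho$ if $N_j\to\infty$. It converges for a given $\rho$ if $N_j$ is a large constant. Assume convergence for some $\rho\ge2$. As $K_j$ is proportional to $h_0$, we can fix $h_0<1/4$ so small that
\begin{equation}\label{eq:K}
2K_j\le2^{-j-2}\ell_j^2\quad\text{for all }j .
\end{equation}

For a word $\hat a$ of $j$ digits, let $\beta_{\hat a}$ be a smooth bump with values in $[0,1]$. It equals $1$ on the interval of $\hat a$, is supported within $\ell_j$ of it, and has derivatives of order $\rho$ bounded by $C_\rho\ell_j^{-\rho}$. Define $\tilde G_\sigma=\sum_j\tilde G_{\sigma,j}$, where
\[
\tilde G_{\sigma,j}(x,x')=K_j+\sum_{\hat a,\hat b}\big(G_{\sigma,j}(\hat a,\hat b)-K_j\big)\beta_{\hat a}(x)\beta_{\hat b}(x').
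\]
At each point at most one summand is nonzero. Hence $\tilde G_\sigma$ is $C^\rho$ whenever \eqref{eq:series} converges. Also $\tilde G_\sigma\ge-h_0/200$, and $\tilde G_\sigma(x_a,x_b)=G_\sigma(a,b)$.

Choose three more smooth functions on $\R$:
\begin{itemize}
\item $\tilde\mu$, with values in $[\mu_0,\mu_1]$, equal to $\mu_{\ty(d)}$ within $2\ell_1$ of the interval of each $d\in D_1$;
\item $\varsigma$, with $\varsigma'>0$ and values in $(-1,2)$, equal to the identity on $[0,1]$;
\item $\psi$, with $\psi'>0$ and values in $(-1,1)$, equal to the identity on $[-h_0,h_0]$, with $\psi(s)\le\max\{s,-2h_0\}$ for all $s$ and $\psi(-\frac54h_0)\le-2h_0$.
\end{itemize}
The state is $(x,u)\in\X=[-5,5]^2$ and the parameter is $\theta\in[-1,1]$. With $x'=\varsigma(x+\theta)$, the two modes are
\begin{equation}\label{eq:modes}
f_\sigma(x,u,\theta)=\Big(x',\ \psi\Big(\frac{u-\tilde G_\sigma(x,x')}{\tilde\mu(x')}\Big)-1\Big).
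\end{equation}
Their state Jacobians are triangular and invertible, and the standing assumptions hold with $\bar\eps=2$. Let
\[
\Omega=\{(x,u)\in\X:u\le-\tfrac32h_0\}.
\]
On $\Omega$ the argument of $\psi$ is below $-\frac54h_0$. So for $\eps\le1$, every successor of a point of $\Omega$, under either mode, is interior to $\X$ and has $u\le-2h_0$. Hence $\Omega$ is a RCCS.

\begin{proposition}\label{pr:realise}
Let $\eps=1-t$ with $t\in[0,t_0]$, and let switching in \eqref{eq:modes} be optimal.

\textbf{(i)} If $(x,u)\in\X$ and $u<V(\pi x)-t$, then $(x,u)\in\C_\infty(\Omega)$.

\textbf{(ii)} If $j\ge1$, $a\in\D_j$, $v\in I_j$, $k\le s_j(a)$ and $u>\Psi_a^j(v)-t$, then $(x_a,u)\notin\C^k(\Omega)$.
\end{proposition}

\begin{proof}
(i) Let $a=\pi x$, $b=\pi(x'+w_1)$ and $|v|\le2h_0$. We first show that
\begin{equation}\label{eq:dominate}
\mu(b)v+G_\sigma(a,b)\le\tilde\mu(x')\big(v+\tfrac12w_1^2\big)+\tilde G_\sigma(x,x').
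\end{equation}
For each $j$, consider three cases.
\begin{itemize}
\item If $|w_1|>\ell_j$, then $\tilde G_{\sigma,j}+2^{-j-2}w_1^2\ge K_j$, by \eqref{eq:K}.
\item If all products of bumps of order $j$ vanish at $(x,x')$, then $\tilde G_{\sigma,j}=K_j$.
\item Otherwise the nonzero summand belongs to the prefixes of $a$ and $b$, so $\tilde G_{\sigma,j}\ge G_{\sigma,j}(a,b)$. If $j=1$, also $\tilde\mu(x')=\mu(b)$.
\end{itemize}
In the first two cases $K_j\ge G_{\sigma,j}+2h_{j-1}$, and for $j=1$ this margin covers $(\mu(b)-\tilde\mu(x'))v$. Summing over $j$ and using $\tilde\mu\ge\frac12$ gives \eqref{eq:dominate}.

We now prove by induction that $u\le V_k(\pi x)-t$ implies $(x,u)\in\C^k(\Omega)$. For $k=0$ this is the definition of $\Omega$. Suppose $u\le V_{k+1}(a)-t$ and $(x,u)\notin\Omega$. Then some $\sigma$ satisfies $u\le\mu(b)V_k(b)+G_\sigma(a,b)$ for all $b$.

Take any $\theta$ and $w$, and let $b=\pi(x'+w_1)$. By \eqref{eq:dominate}, the argument of $\psi$ is at most $V_k(b)+w_1^2/2$. So is its value, because $V_k\ge-2h_0$. Since $|w|\le\eps\le1$, we have $w_2\le1-t-w_1^2/2$. The next state therefore has height at most $V_k(b)-t$, as required.

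(ii) The values of $\Psi^j$ on $I_j$ lie in $[-h_0,h_0]$, which settles $k=0$. Let $k\ge1$ and fix $\sigma$. By Proposition~\ref{pr:step}(i), some $b$ obeying all rules satisfies
\[
\mu(b)\Psi_b^j(v)+t+G_\sigma(a,b)\le\Psi_a^j(v),\qquad s_j(b)\ge k-1 .
\]
The environment plays $\theta=x_b-x_a$ and $w=(0,\eps)$. The next state is $(x_b,u^+)$ with $u^+>\Psi_b^j(v)-t$. Induction on $k$ completes the proof.
\end{proof}

\begin{theorem}\label{th:slow}
Let $\omega(k)\to\infty$. There is a system \eqref{eq:sys} with $n=2$, $p=1$ and optimal switching between two $C^\infty$ modes, a rectangle $\Omega$, and a number $t_0>0$, with the following property. For \emph{every} $\eps\in[1-t_0,1]$, the set $\Omega$ is a RCCS and
\[
\err_k\ge k^{-\omega(k)}\quad\text{for all large }k .
\]
For each integer $\rho\ge2$, the same holds with $C^\rho$ modes and a constant $\omega$.
\end{theorem}

\begin{proof}
Use system \eqref{eq:modes}, and fix $t\in[0,t_0]$ and $j\ge1$. Choose $a$ with $a_i=(c_i,N_i,0)$ for $i\le j$ and $a_{j+1}=*$. Then $s_j(a)=L_j-1$. By Proposition~\ref{pr:gates}(iii), $\Psi_a^j$ has slope at least $4^{-j}$ on $I_j$. Put
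\[
u_j=\Psi_a^j(B_j-h_j/2)-t .
\]
Proposition~\ref{pr:realise}(ii), with $v=B_j-h_j$, gives $(x_a,u_j)\notin\C^k(\Omega)$ for all $k<L_j$.

If $|x-x_a|\le\ell_{j+1}$, then $\pi x$ and $a$ share their first $j+1$ digits. Since $\underline B_{j+1}\ge B_j-h_j/100$, Proposition~\ref{pr:lower} gives
\[
V(\pi x)-t\ge\Psi_a^j(\underline B_{j+1})-t\ge u_j+0.49\cdot4^{-j}h_j .
\]
By \eqref{eq:K}, $h_j\le\ell_{j+1}$. So by Proposition~\ref{pr:realise}(i), the disc of radius $4^{-j-1}h_j$ about $(x_a,u_j)$ lies in $\C_\infty(\Omega)$. Consequently, for $k<L_j$,
\[
\err_k\ge4^{-j-1}h_j\ge\tfrac14h_0\,200^{-j}\,2^{-jN_j}.
\]
Given a large $k$, choose $j$ with $L_{j-1}\le k<L_j$. Then $k\ge11^{j-1}\ge e^j$. Since $N_j\ge10$, we obtain $\err_k\ge k^{-2N_j}$.

For $C^\infty$ modes, let $N_j\to\infty$ so slowly that $2N_j\le\inf_{k\ge e^j}\omega(k)$ for large $j$. For $C^\rho$ modes, take $N_j$ equal to a large constant.
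\end{proof}

\begin{remark}
The example has $n+p=3$, so both positive theorems apply to it. By Theorem~\ref{th:transversal}, transversality fails at almost every level of the interval.

Moreover, any fixed prescribed law for these two modes has a strictly smaller domain of attraction than optimal switching, at almost every level of the interval. Indeed, its controllable sets are contained in the optimal ones. If the two domains coincided, Theorem~\ref{th:prescribed}(i) would make the optimal iteration geometric. A single null set serves all laws whose cells are polygons with rational vertices.
\end{remark}

\section{Conclusion}
We analysed the convergence of robust controllable sets for smooth switched systems with additive disturbances in a Euclidean ball. For prescribed switching and $n+p\le3$, a geometric rate holds at almost every disturbance level. For optimal switching and $n\le3$, the only obstruction outside a null set of levels is a loss of transversality. This obstruction can persist on a whole interval, already for two $C^\infty$ modes in the plane with one uncertain parameter. For optimal switching, therefore, smoothness and low dimension alone do not justify a stopping horizon that is logarithmic in the accuracy, even at a randomly chosen level.

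Several questions remain. The example uses the uncertain parameter, and we do not know whether the phenomenon occurs for $p=0$ and $n\le3$. It is also specially constructed, so affine, analytic or generic modes may behave better. Finally, the positive results rely on the curvature of the disturbance set and do not cover boxes.

\end{document}
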